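# Sharp bounds for signed products beyond the parity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extremal values of $\mathbb E[X_1\cdots X_d]$ over all couplings of given marginals with finite $d$th moments. For regular marginals, Blier-Wong and Chen characterized when the universal bound given by comonotonic absolute values is attained. They left open the value when it is not attained, and the case of discrete marginals. We show that, with no regularity assumption, the sharp bound is the value of a concave program over monotone functions of one variable. The program has a penalty term, which is an instance of the classical problem of minimizing a product of nonnegative variables. This term cannot be avoided, and we do not evaluate it in general. For continuous marginals, every maximizer lies on at most $2^{d-1}$ monotone curves where the product is positive, and in a single orthant where it is negative. Up to the penalty term, we solve the program for any common marginal in odd dimension, and for three marginals with arbitrary normal or linear densities. For uniform marginals on arbitrary intervals around zero, we obtain fully explicit bounds in every dimension.

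## 1 Introduction

Data on a single risk say much about its distribution and little about how it moves with other risks. A quantity that depends on the joint law is then known only up to a range. For mixed moments, the endpoints of this range are
$$m_d^\times=\inf\{\mathbb E[X_1\cdots X_d]:X_i\sim F_i\},\qquad M_d^\times=\sup\{\mathbb E[X_1\cdots X_d]:X_i\sim F_i\}.$$
For three standardized marginals, they are the smallest and largest possible coskewness.

For nonnegative marginals, the comonotonic coupling attains $M_d^\times$ (Tchen, 1980). Finding $m_d^\times$ in that case, which we call the *nonnegative minimum problem*, is much harder when $d\ge3$. Special cases are solved by Wang and Wang (2011), Bignozzi and Puccetti (2015), and Gladkov and Zimin (2020); see Puccetti and Wang (2015) for a survey.

For marginals taking both signs, Moameni and Pass (2017, Example 4.4) solve one trivariate example. Bernard et al. (2023) bound $M_d^\times$ by the expected product $B$ of comonotonic absolute values. They show that $B$ is attained for centred symmetric marginals and for some uniform ones. Blier-Wong and Chen (2026) consider marginals with a density that is positive inside a connected support. They prove that $B$ is attained if and only if the conditional sign probabilities lie in the even-parity polytope at almost every magnitude level. They ask for the extremal values and couplings when this fails, and for an extension to discrete marginals.

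We answer both questions up to the nonnegative minimum problem, which is a special case of the signed problem. All marginals are assumed to have finite $d$th moments. Our contributions are as follows.

First, for arbitrary marginals, Theorem 1 expresses $M_d^\times$ as a concave program in one variable and builds an optimal coupling from its solution. The nonnegative minimum problem enters only through a convex penalty at the endpoint. Second, for continuous marginals, Theorem 2 shows that the solution is unique and describes every optimal coupling. Third, for odd $d$ and any common marginal, Theorem 3 reduces the program to scalar maximizations. Finally, for continuous marginals supported on intervals around zero, Theorem 4 gives a bound that is never larger than $B$, with a necessary and sufficient condition for attainment. When the two bounds coincide, this is the condition of Blier-Wong and Chen. The new bound is attained for all such uniform marginals. For $d=3$, it is also attained for all normal marginals and for the whole family of linear densities that supplies their counterexamples.

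The main idea is to order outcomes by the value of the product, and to let the two tails of each marginal be used up at different speeds. Decoupling a multi-marginal problem through an auxiliary variable is an idea from matching for teams (Carlier and Ekeland, 2010). The use of the parity polytope for this problem is due to Blier-Wong and Chen.

Section 2 fixes notation, and Section 3 states the general results. Section 4 treats identical marginals, Section 5 the improved bound, and Section 6 coskewness. Section 7 concludes, and Appendix A contains the longer proofs.

## 2 Background and preliminaries

### 2.1 Preliminaries

Throughout, $d\ge3$, $\mathbb E|X_i|^d<\infty$ and $\Pi=X_1\cdots X_d$. The set of couplings is weakly compact and $|\Pi|\le\frac1d\sum_i|X_i|^d$, so both extrema are attained. Replacing $X_1$ by $-X_1$ exchanges the two problems, so we state results for $M_d^\times$.

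For $\epsilon\in\{+,-\}$, let $\pi_i^\epsilon=\mathbb P(\epsilon X_i>0)$. The magnitudes in the two tails are
$$Q_i^+(r)=F_i^{-1}(1-r)\quad(0<r<\pi_i^+),\qquad Q_i^-(r)=-F_i^{-1}(r)\quad(0<r<\pi_i^-),$$
and $Q_i^\epsilon(r)=0$ for $r\ge\pi_i^\epsilon$. Put
$$L_i^\epsilon(a)=\int_0^a\log Q_i^\epsilon(r)\,\mathrm dr,\qquad 0\le a\le\pi_i^\epsilon .$$
This function is concave and continuous with values in $[-\infty,\infty)$, and finite for $a<\pi_i^\epsilon$. It is strictly concave if $F_i$ is continuous.

We use the Hardy–Littlewood inequality: for increasing $h$ and an event $A\subseteq\{\epsilon X_i>0\}$,
$$\mathbb E[h(|X_i|);A]\le\int_0^{\mathbb P(A)}h(Q_i^\epsilon(r))\,\mathrm dr. \tag{1}$$
If $F_i$ is continuous, $h$ is strictly increasing, and both sides are finite and equal, then $A$ is a.s. the upper tail event of $\epsilon X_i$ of probability $\mathbb P(A)$.

### 2.2 The parity polytope and the universal bound

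Let $E_d$ and $O_d$ be the sets of vectors in $\{-1,+1\}^d$ with product $+1$ and $-1$, respectively. Write $v(\boldsymbol s)=(\mathbf 1_{\{s_i=+1\}})_i$ and $P_d^+=\operatorname{conv}v(E_d)$. By Jeroslow (1975),
$$P_d^+=\{\boldsymbol p\in[0,1]^d:\ \|\boldsymbol p-v(\sigma)\|_1\ge1\text{ for all }\sigma\in O_d\}. \tag{2}$$
Let $G_i$ be the cdf of $|X_i|$ and $g(u)=\prod_iG_i^{-1}(1-u)$. The universal bound is $M_d^\times\le B:=\int_0^1g(u)\,\mathrm du$. The parity condition of Blier-Wong and Chen requires $(p_1(u),\dots,p_d(u))\in P_d^+$ for a.e. $u$, where $p_i(u)=\mathbb P(X_i>0\mid |X_i|=G_i^{-1}(u))$.

## 3 Sharp product bounds

### 3.1 Sign profiles

A nonnegative vector $\boldsymbol a=(a_i^+,a_i^-)_{i\le d}$ is *balanced* if $a_i^++a_i^-$ has the same value $|\boldsymbol a|$ for all $i$. It is *admissible* if, in addition, $a_i^\epsilon\le\pi_i^\epsilon$ for all $i,\epsilon$. For $\sigma\in O_d$, put
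$$D_\sigma(\boldsymbol a)=\sum_ia_i^{-\sigma_i}-|\boldsymbol a|.$$
Let $\mathcal K$ be the cone of balanced vectors with $D_\sigma\ge0$ for all $\sigma\in O_d$. By (2), a nonzero balanced $\boldsymbol a$ lies in $\mathcal K$ exactly when $(a_i^+/|\boldsymbol a|)_i\in P_d^+$.

**Definition 1 (Profile).** A *profile* is a right-continuous family $(\boldsymbol a(t))_{t\ge0}$ of admissible vectors such that $\boldsymbol a(t)\to\boldsymbol 0$ as $t\to\infty$ and $\boldsymbol a(t)-\boldsymbol a(t')\in\mathcal K$ for $t\le t'$.

Profiles form a convex set. Every coupling has the profile $a_i^\epsilon(t)=\mathbb P(\Pi>t,\ \epsilon X_i>0)$.

**Lemma 1.** *For every profile there are random elements $T\ge0$ and $\boldsymbol S\in E_d$ with $\mathbb P(T>t,S_i=\epsilon)=a_i^\epsilon(t)$ for all $t\ge0$, $i$ and $\epsilon$.*

*Proof.* Let $T$ have survival function $|\boldsymbol a(t)|$. On $(0,\infty)$, let $\tilde p_i$ be the density of $-\mathrm da_i^+$ with respect to the law of $T$. The nonnegative measure $-\mathrm dD_\sigma(\boldsymbol a)$ has density $\|\tilde{\boldsymbol p}-v(\sigma)\|_1-1$. By (2), $\tilde{\boldsymbol p}(T)\in P_d^+$ a.s. on $\{T>0\}$. Following Blier-Wong and Chen, draw $\boldsymbol S$ from the barycentric coordinates of $\tilde{\boldsymbol p}(T)$ in a fixed triangulation of $P_d^+$ on its vertices. ∎

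For admissible $\boldsymbol a$, put $\mathcal L(\boldsymbol a)=\sum_{i,\epsilon}L_i^\epsilon(a_i^\epsilon)$. The Hardy–Littlewood inequality for $|X_i|$ gives
$$\mathcal L(\boldsymbol a)-|\boldsymbol a|\log t\le\int_0^{|\boldsymbol a|}\log\frac{g(u)}t\,\mathrm du\le\int_0^1\log_+\frac{g(u)}t\,\mathrm du. \tag{3}$$
Since $\int_0^\infty\log_+(z/t)\,\mathrm dt=z$ for $z\ge0$, the right side integrates to $B$ over $t>0$.

### 3.2 The cost of negative products

For $\sigma\in O_d$ and $0<q\le\min_i\pi_i^{\sigma_i}$, define
$$N_\sigma(q)=q\min_{U_i\sim\mathrm U[0,1]}\mathbb E\Big[\prod_iQ_i^{\sigma_i}(\pi_i^{\sigma_i}-qU_i)\Big],$$
and let $N_\sigma(q)=0$ for $q\le0$. This is the nonnegative minimum problem for the mass $q$ of each marginal that lies closest to zero on side $\sigma_i$. Write $\Omega_\sigma=\{\sigma_iX_i>0\text{ for all }i\}$.

**Lemma 2.** *The function $N_\sigma$ is convex and nondecreasing. Every coupling satisfies $\mathbb E[|\Pi|;\Omega_\sigma]\ge N_\sigma(\mathbb P(\Omega_\sigma))$.*

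*Proof.* Consider measures of mass $q$ on $(0,\infty)^d$ whose $i$th marginal is dominated by the law of $\sigma_iX_i$. Each such marginal is stochastically larger than the mass $q$ closest to zero. Keeping the copula and lowering the marginals shows that $N_\sigma(q)$ is the least integral of $y_1\cdots y_d$ over these measures. This gives the inequality. Mixing and scaling the measures gives convexity and monotonicity. ∎

For admissible $\boldsymbol a$, put
$$q_\sigma(\boldsymbol a)=1-\sum_i\mathbb P(\sigma_iX_i\le0)+D_\sigma(\boldsymbol a).$$
Let $\eta_i$ be the image under $F_i^{-1}$ of Lebesgue measure on $(a_i^-,1-a_i^+)$. It is what remains of $F_i$ once the two tails are removed.

**Lemma 3.** *For admissible $\boldsymbol a$, we have $q_\sigma(\boldsymbol a)\le\pi_i^{\sigma_i}-a_i^{\sigma_i}$ for all $i$, and $q_\sigma(\boldsymbol a)>0$ for at most one $\sigma\in O_d$. There is a measure with marginals $\eta_1,\dots,\eta_d$ under which $x_1\cdots x_d$ has integral at least $-\sum_\sigma N_\sigma(q_\sigma(\boldsymbol a))$.*

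### 3.3 The sharp bound and its maximizers

For a profile $\boldsymbol a$, define
$$J(\boldsymbol a)=\int_0^\infty\big[\mathcal L(\boldsymbol a(t))-|\boldsymbol a(t)|\log t\big]\,\mathrm dt-\sum_{\sigma\in O_d}N_\sigma\big(q_\sigma(\boldsymbol a(0))\big). \tag{4}$$
By (3) and Lemmas 2 and 3, $J$ is a well-defined concave functional with values in $[-\infty,B]$. At most one term of the sum is nonzero.

Each profile also generates a coupling. Take any $(T,\boldsymbol S)$ as in Lemma 1 and an independent $V\sim\mathrm U[0,1]$. On $\{T>0\}$, set
$$R_i=(1-V)\,a_i^{S_i}(T)+V\,a_i^{S_i}(T-),\qquad X_i=S_i\,Q_i^{S_i}(R_i). \tag{5}$$
On $\{T=0\}$, use the measure given by Lemma 3 for $\boldsymbol a(0)$.

**Theorem 1.** *For arbitrary marginals with finite $d$th moments,*
$$M_d^\times=\max\{J(\boldsymbol a):\boldsymbol a\text{ is a profile}\}.$$
*If $\boldsymbol a$ is a maximizer, the coupling it generates attains $M_d^\times$, and $\Pi=T$ a.s. on $\{T>0\}$.*

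The penalty cannot be removed. If $\sigma_iX_i>0$ a.s. for all $i$ and some $\sigma\in O_d$, the only profile is zero and $M_d^\times=-N_\sigma(1)$. Any formula valid for all marginals must therefore contain the nonnegative minimum problem.

**Theorem 2.** *Suppose in addition that all $F_i$ are continuous. Then $J$ has a unique maximizer $\boldsymbol a$, and it is continuous. Every coupling attaining $M_d^\times$ has profile $\boldsymbol a$ and the following properties.*

1. *Almost surely on $\{\Pi>0\}$, $F_i(X_i)=1-a_i^+(\Pi)$ if $X_i>0$, and $F_i(X_i)=a_i^-(\Pi)$ if $X_i<0$.*
2. *Either $\Pi>0$ a.s., or $\{\Pi<0\}=\Omega_\sigma$ a.s. for a single $\sigma\in O_d$. In the second case this event has probability $q_\sigma(\boldsymbol a(0))$, and on it each $\sigma_iX_i$ takes its smallest positive values.*
3. *If $d=3$, the restriction of its law to $\{x_1x_2x_3>0\}$ is the same for all maximizing couplings.*

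Thus the positive part of a maximizer lies on one monotone curve for each even sign pattern, whether or not the parity condition holds.

## 4 Identically distributed marginals

Let $d$ be odd, $k=d-1$, and $F_1=\dots=F_d=F$. We drop the index $i$ and write $\bar F=1-F$. Put
$$H(v)=\int_0^vQ^-(kw)^k\,\mathrm dw,\qquad n(c)=N_{(-,\dots,-)}\big(1+kc-d\,\mathbb P(X\ge0)\big),\quad 0\le c\le\pi^+.$$
For $0<r<\pi^+$ and $0\le x\le Q^+(r)$, define
$$\Theta(r,x)=x^d-d\int_0^xQ^-\big(k\bar F(\xi)-kr\big)^k\,\mathrm d\xi .$$
The function $\Theta(r,\cdot)$ is continuous with values in $[-\infty,\infty)$. Let $\theta(r)$ be its maximum and $x(r)$ its largest maximizer. For right-continuous nonincreasing $C$ on $[0,\infty)$ with $0\le C\le\bar F$, put
$$\Psi(C)=d\int_0^\infty\big[\xi^kC(\xi)+H(\bar F(\xi)-C(\xi))\big]\,\mathrm d\xi .$$

**Theorem 3.** *For odd $d$ and any common marginal with finite $d$th moment,*
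$$M_d^\times=d\int_0^1Q^+(v)\,Q^-(kv)^k\,\mathrm dv+\max_{0\le c\le\pi^+}\Big\{\int_0^c\theta(r)\,\mathrm dr-n(c)\Big\}. \tag{6}$$
*This value also equals $\max_C\{\Psi(C)-n(C(0))\}$.*

Applying the theorem to $-X$ gives $m_d^\times$. The optimal coupling in the proof puts the positive values $x(r)$, $r<c$, on the diagonal. It matches the other positive values, in decreasing order, with $k$ copies of a negative value.

**Corollary 1.** *In the setting of Theorem 3, let $\gamma(\xi)=\mathbb P(X>\xi)-\mathbb P(X<-\xi)/k$. If $\gamma_+$ is nonincreasing on $[0,\infty)$, then $M_d^\times=\Psi(\gamma_+)-n(0)$.*

*Proof.* The integrand of $\Psi$ is concave in $C(\xi)$ and is maximized over $[0,\bar F(\xi)]$ at $\gamma_+(\xi)$. The penalty is also minimal at $C=\gamma_+$. Indeed, either $\gamma_+(0)=0$, or the argument of $N_{(-,\dots,-)}$ equals $-k\,\mathbb P(X=0)\le0$. ∎

For comparison, the parity condition requires $\gamma$ itself to be nonincreasing.

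## 5 A rescaled universal bound

**Assumption 1.** Each $F_i$ is continuous, and its support is an interval with zero in its interior.

Fix $\sigma\in O_d$ and let $Z_i=\sigma_iX_i$. For $\rho\in(0,1]$ and $u\in(0,1)$, let $y_i(\rho,u)>0$ solve
$$\mathbb P(Z_i>y)+\mathbb P(Z_i<-\rho y)=u,$$
and put $\alpha_i(\rho,u)=\mathbb P(Z_i<-\rho\,y_i(\rho,u))$. The function $\alpha_i$ is continuous, nonincreasing in $\rho$, and nondecreasing and $1$-Lipschitz in $u$. It tends to $\min\{u,\mathbb P(Z_i<0)\}$ as $\rho\to0$. Hence, for
$$0<u<\bar u:=\min\Big\{1,\sum_i\mathbb P(Z_i<0)\Big\},$$
there is a largest $\rho(u)\in(0,1]$ with $\sum_i\alpha_i(\rho(u),u)\ge u$, and equality holds if $\rho(u)<1$. The common ratio $\rho$ is analogous to the common quantile gap used for sums by Jakobsons et al. (2016).

Let $\boldsymbol b(u)$ be the admissible vector with $|\boldsymbol b(u)|=u$ and $b_i^{-\sigma_i}(u)=\alpha_i(\rho(u),u)$. Define
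$$\tau(u)=\rho(u)\prod_iy_i(\rho(u),u),\qquad B_\sigma=\int_0^{\bar u}\tau(u)\,\mathrm du-N_\sigma(1-\bar u).$$
The penalty vanishes when $\sum_i\mathbb P(Z_i<0)\ge1$.

**Theorem 4.** *Under Assumption 1, $M_d^\times\le B_\sigma\le B$ for every $\sigma\in O_d$, and $B_\sigma<B$ unless $\rho\equiv1$. Moreover, $M_d^\times=B_\sigma$ if and only if*
$$\boldsymbol b(u')-\boldsymbol b(u)\in\mathcal K\qquad\text{for all }0<u<u'<\bar u. \tag{7}$$

If $\rho\equiv1$, then $\bar u=1$, $\tau=g$ and $(b_i^+)'(u)=p_i(1-u)$. In that case $B_\sigma=B$, and (7) is the parity condition. In the following families, (7) holds for all parameter values.

**Proposition 1.** *Consider one of the following cases, with scales $\ell_i>0$.*

1. *$d\ge3$, and $X_i/\ell_i$ is uniform on $[\mu_i-\frac12,\mu_i+\frac12]$ with $|\mu_i|<\frac12$.*
2. *$d=3$, and the variables $X_i/\ell_i-\mu_i$ share a symmetric log-concave density that is positive on $\mathbb R$, such as the normal, logistic or Laplace density.*
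3. *$d=3$, and $X_i/\ell_i$ has density $(1+\mu_ix)/2$ on $[-1,1]$ with $|\mu_i|<1$.*

*If $\sigma$ maximizes $\sum_i\sigma_i\mu_i$ over $O_d$, then $M_d^\times=B_\sigma$.*

Each family is closed under $X_1\mapsto-X_1$, so the proposition also gives $m_d^\times$.

For uniform marginals the penalty is known. Let $\Lambda_d$ be the minimum of $\mathbb E[U_1\cdots U_d]$ over standard uniform marginals. Wang and Wang (2011, Corollary 4.1) compute it for every $d$; for instance, $\Lambda_3\approx0.0548$.

**Corollary 2.** *In case 1 of Proposition 1, with the same $\sigma$, normalize $\ell_i=1$. Put $c_i=\frac12-\sigma_i\mu_i$, $s(x)=\sum_i(c_i-x)_+$ and $x_*=\min\{x\ge0:s(x)+2x\le1\}$. Then*
$$M_d^\times=\sum_{i:\,c_i>x_*}\int_{x_*}^{c_i}x\prod_{j\ne i}\big(1-s(x)-\min\{c_j,x\}\big)\,\mathrm dx+\int_0^{2x_*}\prod_iG_i^{-1}(u)\,\mathrm du-\Lambda_d\,(1-s(0))_+^{d+1}.$$

## 6 Application to coskewness

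Consider three exponential marginals. After standardization, each has the law of $Y-1$ with $Y\sim\mathrm{Exp}(1)$. The universal bounds are $\pm(12/e-2)\approx\pm2.415$, and neither is attained. The decimals below are numerical evaluations of exact formulas.

For the minimum, apply Corollary 1 to $1-Y$. Here $n(0)=0$. The function $\gamma(\xi)=1-e^{\xi-1}-\frac12e^{-1-\xi}$ decreases on $[0,1]$, and $\gamma<0$ beyond $1$. Its zero is $x_0=\log\big((e+\sqrt{e^2-2})/2\big)$. With $v_0=1-e^{x_0-1}$, we obtain
$$m_3^\times=-\frac2e\int_0^{x_0}\xi^3\cosh\xi\,\mathrm d\xi-3\int_0^{v_0}\big(1+\log(1-v)\big)\big(1+\log 2v\big)^2\,\mathrm dv\approx-1.186.$$
The universal bound thus overstates the most adverse coskewness by a factor of about two.

For the maximum, (6) gives $c\approx0.097$ and $M_3^\times\approx2.395$. Since $\mathbb P(Y>1)>1/3$, some couplings have an a.s. positive product. The maximizers nevertheless have a negative product with probability about $0.09$.

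## 7 Conclusion

For marginals with finite $d$th moments, the signed product problem reduces to a concave program in one variable together with the nonnegative minimum problem. The parity polytope, which decides whether the universal bound is attained, reappears as the constraint set of this program. We solved the program for identical marginals in odd dimension and for the families of Proposition 1. We have not obtained a closed form for general heterogeneous marginals, and the evaluation of $N_\sigma$ for general marginals remains open.

## Appendix A. Omitted proofs

### Proof of Lemma 3

Let $m=1-|\boldsymbol a|$ and $r_i^\sigma=\eta_i\{x:\sigma_ix\le0\}=\mathbb P(\sigma_iX_i\le0)-a_i^{-\sigma_i}$. Then
$$q_\sigma(\boldsymbol a)=m-\sum_ir_i^\sigma. \tag{8}$$
Hence $q_\sigma\le m-r_i^\sigma=\pi_i^{\sigma_i}-a_i^{\sigma_i}$. Distinct $\sigma,\sigma'\in O_d$ differ in at least two coordinates, and $r_i^\sigma+r_i^{\sigma'}\ge m$ in each of them. So $q_\sigma+q_{\sigma'}\le0$. For the last claim we may assume $m>0$.

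Suppose that $q_\sigma>0$ for some $\sigma$. Split the mass $m$ into blocks $0,1,\dots,d$ of sizes $q_\sigma,r_1^\sigma,\dots,r_d^\sigma$. On block $0$, use a minimizer for $N_\sigma(q_\sigma)$ with signs $\sigma$. Its marginals are dominated by the $\eta_i$, by the first claim. On block $i$, give coordinate $i$ the part of $\eta_i$ on $\{\sigma_ix\le0\}$. The rest of $\eta_i$ lies on $\{\sigma_ix>0\}$ and has mass $\sum_{j\ne i}r_j^\sigma$, so it fills coordinate $i$ on the remaining blocks. The product $-\prod_j\sigma_jx_j$ is nonnegative outside block $0$, as required.

Suppose now that all $q_\sigma\le0$. Consider the box of vectors $\boldsymbol p$ with $\eta_i(0,\infty)\le mp_i\le\eta_i[0,\infty)$. The open sets $\{\|\boldsymbol p-v(\sigma)\|_1<1\}$, $\sigma\in O_d$, are pairwise disjoint. None contains the box, since the maximum of $\|\boldsymbol p-v(\sigma)\|_1$ on the box is $\sum_ir_i^\sigma/m\ge1$. The box is connected, so by (2) it contains some $\boldsymbol p\in P_d^+$.

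Split $\eta_i$ into a part of mass $mp_i$ on $[0,\infty)$ and a part on $(-\infty,0]$. Draw an even sign vector with marginals $\boldsymbol p$, and then draw each coordinate from the corresponding part. The product is nonnegative. ∎

### Proof of Theorem 1

*Upper bound.* Let $\boldsymbol a$ be the profile of a coupling. Apply (1) with $h=\log$ to the events $\{\Pi>t,\epsilon X_i>0\}$ and sum over $i,\epsilon$. This gives
$$\mathbb E[\log(\Pi/t);\Pi>t]\le\mathcal L(\boldsymbol a(t))-|\boldsymbol a(t)|\log t. \tag{9}$$
The left side integrates to $\mathbb E[\Pi_+]$ over $t>0$.

For $\sigma\in O_d$, the event $\{\Pi\le0\}$ is covered by $\Omega_\sigma$ and the events $\{\Pi\le0,\sigma_iX_i\le0\}$. The latter have the probabilities $r_i^\sigma$ associated with $\boldsymbol a(0)$. So (8) gives $\mathbb P(\Omega_\sigma)\ge q_\sigma(\boldsymbol a(0))$, and Lemma 2 gives
$$\mathbb E[|\Pi|;\Omega_\sigma]\ge N_\sigma\big(q_\sigma(\boldsymbol a(0))\big). \tag{10}$$
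Together, (9) and (10) yield $\mathbb E[\Pi]\le J(\boldsymbol a)$.

*Lower bound.* Let $\boldsymbol a$ be any profile, and consider (5). On $\{T>0,S_i=\epsilon\}$, the variable $R_i$ is a distributional transform of $T$ (Rüschendorf, 2009). Its law on this event is therefore Lebesgue measure on $(0,a_i^\epsilon(0))$. Thus (5) uses exactly the two tails removed in Lemma 3, and $X_i\sim F_i$.

On the same event, $T>t$ implies $R_i\le a_i^\epsilon(t)$. Both conditions have probability $a_i^\epsilon(t)$, so they agree a.s. Hence
$$\mathbb E[\log(\Pi/t);T>t]=\mathcal L(\boldsymbol a(t))-|\boldsymbol a(t)|\log t .$$
We integrate over $t$. Fubini's theorem applies because the positive part has integral at most $\mathbb E[\Pi_+]$. Using $1+\log z\le z$, we obtain
$$\int_0^\infty\big[\mathcal L(\boldsymbol a(t))-|\boldsymbol a(t)|\log t\big]\,\mathrm dt=\mathbb E\big[T+T\log(\Pi/T);T>0\big]\le\mathbb E[\Pi;T>0], \tag{11}$$
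with equality only if $\Pi=T$ a.s. on $\{T>0\}$. Adding the estimate of Lemma 3 on $\{T=0\}$ gives $J(\boldsymbol a)\le\mathbb E[\Pi]\le M_d^\times$.

By the upper bound, the profile of an optimal coupling has $J\ge M_d^\times$. So $\max J=M_d^\times$, and every maximizer gives equality throughout the lower bound. ∎

### Proof of Theorem 2

The function $\mathcal L$ is strictly concave and the penalty is convex. Two maximizers therefore agree for a.e. $t$, and then everywhere by right-continuity.

Suppose that the maximizer $\boldsymbol a$ jumps at some $t>0$. Then $\mathbb P(T=t,\boldsymbol S=\boldsymbol s)>0$ for some $\boldsymbol s$, so every $a_i^{s_i}$ jumps at $t$. On this event, (5) makes $\Pi$ a strictly decreasing function of $V$. This contradicts $\Pi=T$, so $\boldsymbol a$ is continuous.

Now take an optimal coupling. Its profile maximizes $J$ and so equals $\boldsymbol a$. Equality holds in (10) for every $\sigma$, and in (9), with finite sides, for a.e. $t$. By the equality case of (1), for a.e. $t$ we have, up to null sets,
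$$\{\Pi>t,X_i>0\}=\{1-F_i(X_i)<a_i^+(t)\},\qquad\{\Pi>t,X_i<0\}=\{F_i(X_i)<a_i^-(t)\}. \tag{12}$$
Use a countable dense set of such $t$, and let $t$ approach $\Pi$ from both sides. Continuity of $\boldsymbol a$ gives part 1.

Equality in (10) makes $\Omega_\sigma$ null whenever $q_\sigma\le0$. By Lemma 3, at most one $\Omega_\sigma$ is not null. If there is one, it equals $\{\Pi\le0\}$ a.s., because $\Pi\ne0$ a.s. Then all $r_i^\sigma$ vanish, and (8) gives $\mathbb P(\Omega_\sigma)=q_\sigma$. Letting $t\downarrow0$ in (12) shows that $\{\Pi>0\}$ carries the largest values of each $\sigma_iX_i$. This proves part 2.

For $d=3$, the four points $v(\boldsymbol s)$, $\boldsymbol s\in E_3$, are affinely independent. So $\boldsymbol a$ determines the joint law of $\Pi$ and the sign vector on $\{\Pi>0\}$. Part 3 now follows from part 1. ∎

### Proof of Theorem 3

We decompose $C$ into level sets, as in isotonic regression (Barlow et al., 1972). The value $\Psi(0)$ is the first term of (6), and it is finite by Hölder's inequality. For $\xi\ge0$, we have $\xi<Q^+(r)$ if and only if $\bar F(\xi)>r$. Let $x_C(r)\le Q^+(r)$ be the length of $\{\xi\ge0:C(\xi)>r\}$. Fubini's theorem gives
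$$\Psi(C)=\Psi(0)+\int_0^{C(0)}\Theta(r,x_C(r))\,\mathrm dr\le\Psi(0)+\int_0^{C(0)}\theta(r)\,\mathrm dr. \tag{13}$$
Both assertions therefore follow from the next two steps.

*Step 1: some $C$ satisfies $M_d^\times\le\Psi(C)-n(C(0))$.* The functional $J$ is concave and invariant under permutations of the coordinates. So it has a maximizer with $a_i^\pm=a^\pm$ for all $i$. The functions $a^-/k$ and $a^+-a^-/k=D_{(-,\dots,-)}(\boldsymbol a)/k$ are nonincreasing.

We may thus choose $(T,\boldsymbol S)$ as follows. For the all-positive pattern, $\mathbb P(T>t,\boldsymbol S=\boldsymbol s)=a^+(t)-a^-(t)/k$. For each pattern with exactly one positive sign, this probability is $a^-(t)/k$. On $\{T>0\}$, the coupling (5) is then exchangeable, and coordinates of equal sign are equal.

Let $C(\xi)=\mathbb P(T>0,\ X_1=\dots=X_d>\xi)$. Let $A_i(\xi)$ be the event that $T>0$, only $X_i$ is positive, and $X_i>\xi$. Then $\mathbb P(A_i(\xi))\le\bar F(\xi)-C(\xi)$. Exchangeability and (1) give
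$$k\,\mathbb E[X_2\cdots X_d;A_1(\xi)]=\mathbb E\Big[|X_1|^k;\bigcup_{i\ge2}A_i(\xi)\Big]\le kH\big(\bar F(\xi)-C(\xi)\big).$$
Integrate over $\xi$, sum over the $d$ patterns, and add the diagonal contribution $d\int_0^\infty\xi^kC(\xi)\,\mathrm d\xi$. This gives $\mathbb E[\Pi;T>0]\le\Psi(C)$. Since $D_{(-,\dots,-)}(\boldsymbol a(0))=kC(0)$, the claim follows from (4) and (11).

*Step 2: $M_d^\times\ge\Psi(0)+\int_0^c\theta-n(c)$ for every $c\in[0,\pi^+]$.* Both $\partial_x\Theta(r,x)$ and $Q^+(r)$ are nonincreasing in $r$. If $r<r'$ and $x(r')>x(r)$, then $x(r')$ would also maximize $\Theta(r,\cdot)$, which is impossible. So $x(\cdot)$ is nonincreasing; this is the argument of Topkis (1978).

Let $C(\xi)$ be the length of $\{r\in(0,c):x(r)>\xi\}$. Then $C\le\bar F$ and $C(0)\le c$. Also $\Psi(C)=\Psi(0)+\int_0^c\theta$ by (13), since $\theta(r)=0$ whenever $x(r)=0$.

We claim that $\bar F-C$ is nonincreasing. Otherwise there are $\xi_1<\xi_2$ and $C(\xi_2)<r<r'<C(\xi_1)$ with $r'-r>\bar F(\xi_1)-\bar F(\xi_2)$. Then $\xi_1<x(r')\le x(r)\le\xi_2$. Put $v=\bar F(\xi_1)-r'>0$. Since $\Theta(r',x(r'))\ge\Theta(r',\xi_1)$, some $\xi\in(\xi_1,x(r'))$ satisfies
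$$\xi\ge Q^-\big(k\bar F(\xi)-kr'\big)\ge Q^-(kv).$$
Thus $Q^-(kv)<x(r)$. Moreover, $\bar F(x(r))-r\ge\bar F(\xi_2)-r>v$. By right-continuity, every $\xi$ slightly above $x(r)$ satisfies $\bar F(\xi)-r>v$. Such $\xi$ lie below $Q^+(r)$ and satisfy $Q^-(k\bar F(\xi)-kr)\le Q^-(kv)<\xi$. So $\Theta(r,\cdot)$ increases strictly just beyond $x(r)$, a contradiction.

Hence $\bar F-C$ is the tail function of a measure on $(0,\infty)$. Let $\tilde Q$ be its nonincreasing quantile function, and let $v_1=\min\{\pi^+-C(0),\pi^-/k\}$. Put mass $\mathrm dr$ at $(x(r),\dots,x(r))$ for $r<C(0)$. For each $i$ and $v<v_1$, put mass $\mathrm dv$ at the point with $i$th coordinate $\tilde Q(v)$ and all other coordinates $-Q^-(kv)$. The product has integral $\Psi(C)$ under this measure.

If $kv_1=\pi^-$, the unused values are nonnegative and can be coupled arbitrarily. Otherwise, the values used form the two tails of masses $a^+=\pi^+$ and $a^-=kv_1$, and we complete the coupling by Lemma 3. At most one $q_\sigma$ is positive, so by symmetry it can only be $q_{(-,\dots,-)}=1+kC(0)-d\,\mathbb P(X\ge0)$. The completion thus costs at most $n(C(0))\le n(c)$. ∎

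### Proof of Theorem 4

For $y>0$, $\log y$ is a supergradient of $L_i^\epsilon$ at $\mathbb P(\epsilon X_i>y)$. Let $\boldsymbol a$ be admissible with $D_\sigma(\boldsymbol a)\ge0$. Summing the supergradient inequalities at $\boldsymbol b(u)$ gives
$$\begin{aligned}\mathcal L(\boldsymbol a)-\mathcal L(\boldsymbol b(u))&\le(|\boldsymbol a|-u)\log\tau(u)+\big(D_\sigma(\boldsymbol a)-D_\sigma(\boldsymbol b(u))\big)\log\rho(u)\\&\le(|\boldsymbol a|-u)\log\tau(u).\end{aligned} \tag{14}$$
The second step uses $\log\rho(u)\le0$ and $D_\sigma(\boldsymbol b(u))\log\rho(u)=0$. By strict concavity, (14) is strict unless $\boldsymbol a=\boldsymbol b(u)$.

Taking $\boldsymbol a=\boldsymbol b(u')$ shows that $u\mapsto\mathcal L(\boldsymbol b(u))$ is strictly concave with supergradient $\log\tau$. It tends to $0$ as $u\to0$. So $\tau$ is strictly decreasing and $\mathcal L(\boldsymbol b(u))=\int_0^u\log\tau$.

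The condition $D_\sigma(\boldsymbol a)\ge0$ forces $|\boldsymbol a|\le\bar u$. Take $u=|\boldsymbol a|$ in (14); if $|\boldsymbol a|=\bar u$, apply this to $\lambda\boldsymbol a$ and let $\lambda\uparrow1$. We obtain
$$\mathcal L(\boldsymbol a)-|\boldsymbol a|\log t\le\int_0^{|\boldsymbol a|}\log\frac{\tau(u)}t\,\mathrm du\le\int_0^{\bar u}\log_+\frac{\tau(u)}t\,\mathrm du. \tag{15}$$
Also $N_\sigma(q_\sigma(\boldsymbol a))\ge N_\sigma(1-\bar u)$. Integrating (15) and applying Theorem 1 gives $M_d^\times\le B_\sigma$.

Applying (3) to $\boldsymbol b(u)$ and maximizing over $u$ gives $\int_0^{\bar u}\log_+(\tau/t)\le\int_0^1\log_+(g/t)$. Hence $B_\sigma\le B$. Let $\boldsymbol b^0(u)$ be defined like $\boldsymbol b(u)$, but with $\rho=1$. Among admissible vectors of mass $u$, it alone gives equality in the first inequality of (3). If $\rho(u)<1$, then $\boldsymbol b(u)\ne\boldsymbol b^0(u)$. The comparison is then strict at $t=\tau(u)$, and nearby by continuity, so $B_\sigma<B$.

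Let $u_t$ be the length of $\{u:\tau(u)>t\}$. Suppose that (7) holds. Then $\boldsymbol b$ is Lipschitz and extends to $[0,\bar u]$, and $t\mapsto\boldsymbol b(u_t)$ is a profile with equality in (15). If $\bar u=1$, its penalty is zero by (8). If $\bar u<1$, then $D_\sigma(\boldsymbol b(\bar u))=0$, so $q_\sigma=1-\bar u>0$ and the other penalty terms vanish. In both cases $J=B_\sigma$, so $M_d^\times=B_\sigma$.

Conversely, suppose that $M_d^\times=B_\sigma$. The maximizer $\boldsymbol a$ of Theorem 2 gives equality in (15) for a.e. $t$. The second equality gives $|\boldsymbol a(t)|=u_t$ a.e., so $|\boldsymbol a(0)|=\bar u$. The first extends to all $t$ by continuity. Strictness in (14) then gives $\boldsymbol a(t)=\boldsymbol b(|\boldsymbol a(t)|)$ whenever $0<|\boldsymbol a(t)|<\bar u$. Since $|\boldsymbol a|$ takes every value in $(0,\bar u)$, (7) follows. ∎

### Proof of Proposition 1

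The $\alpha_i$ do not depend on the scales, so take $\ell_i=1$. Put $\nu_i=\sigma_i\mu_i$. Changing two signs of $\sigma$ shows that $\nu_j+\nu_l\ge0$ for $j\ne l$. Write
$$\beta_i(u)=\alpha_i(\rho(u),u),\qquad e_i(u)=\partial_u\alpha_i(1,u),\qquad\Delta(u)=\sum_i\alpha_i(1,u)-u.$$
Let $u_*=\inf\{u:\Delta(u)>0\}$, with $u_*=1$ if the set is empty. On $\mathcal U=(0,u_*]\cap(0,\bar u)$ we have $\sum_i\beta_i(u)=u$. It suffices to verify three properties:

- (a) $e_j+e_l\le1$ a.e., for $j\ne l$;
- (b) $\sum_ie_i\ge1$ a.e. on $\{\Delta>0\}$;
- (c) every $\beta_i$ is nondecreasing on $\mathcal U$.

Indeed, by (c), the increments of $\boldsymbol b$ on $\mathcal U$ are nonnegative combinations of the $d$ even patterns that differ from $\sigma$ in one coordinate. By (b), $\Delta=D_\sigma(\boldsymbol b^0)$ is nonnegative and nondecreasing on $[u_*,1)$, so $\boldsymbol b=\boldsymbol b^0$ there. Any other $\sigma'\in O_d$ differs from $\sigma$ in at least two coordinates $j,l$. By (a), the derivative of $D_{\sigma'}(\boldsymbol b^0)$ is at least $(1-e_j)+(1-e_l)-1\ge0$. This gives (7).

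*Case 1.* Here $Z_i$ is uniform on $[-c_i,1-c_i]$ with $c_i=\frac12-\nu_i$, and
$$\alpha_i(\rho,u)=\min\{u,(c_i-x)_+\},\qquad x=\frac{\rho(1-u)}{1+\rho}. \tag{16}$$
So $e_i=\frac12$ for $u>2|\nu_i|$. For $u<2|\nu_i|$, we have $e_i=0$ if $\nu_i>0$ and $e_i=1$ if $\nu_i<0$. If $e_j=1$, then $\nu_l\ge|\nu_j|$ gives $e_l=0$, which proves (a). If $\Delta>0$, at least two $\alpha_i(1,u)$ are positive, and each has $e_i\ge\frac12$. This proves (b).

For $u\in\mathcal U$, (16) gives $\beta_i(u)=(c_i-x)_+$, where $x$ solves $\sum_i(c_i-x)_+=u$. This remains true when some $\beta_i$ equals $u$, by taking $x=c_i-u$. The solution $x$ decreases with $u$, which proves (c).

*A criterion for (c) when $d=3$.* Let $I_i(a)$ be the density of $Z_i$ at its $a$-quantile. Suppose that, for $j\ne l$,
$$I_j(a)I_l(a')\le I_j(a+1-u)\,I_l(a'+1-u)\qquad\text{whenever }a,a'>0,\ a+a'\le u<1. \tag{17}$$
Fix $\rho$. Where $0<\alpha_i<u$,
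$$\partial_u\alpha_i=\frac{\rho I_i(\alpha_i)}{\rho I_i(\alpha_i)+I_i(\alpha_i+1-u)}, \tag{18}$$
and $\partial_u\alpha_i=0$ a.e. where $\alpha_i=0$. Let $h_\rho(u)=u-\alpha_2(\rho,u)-\alpha_3(\rho,u)$. By (17), (18) and $\rho\le1$, we have $h_\rho'\ge0$ a.e. on $\{h_\rho>0\}$. So $h_\rho$ is nondecreasing once it is positive.

Take $u<u'$ in $\mathcal U$ with $\beta_1(u)>0$, and write $\rho=\rho(u)$ and $\rho'=\rho(u')$. If $\rho'\le\rho$, the monotonicity of $\alpha_1$ gives $\beta_1(u')\ge\beta_1(u)$. If $\rho'>\rho$, then
$$\beta_1(u')=h_{\rho'}(u')\ge h_\rho(u')\ge h_\rho(u)=\beta_1(u).$$
The same holds for the other coordinates, so (17) implies (c).

*Case 2.* All $I_i$ equal one positive function $I$. It is symmetric about $\frac12$, and it is concave because the density is log-concave. Fix $u$, and put $\chi(a)=I(a)/I(a+1-u)$ for $0<a<u$. Since $\log I$ is concave, $\chi$ is nondecreasing. By symmetry, $\chi(a)\chi(u-a)=1$. These two facts give (17).

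Let $F_0$ be the cdf of the common density. Then $\alpha_i(1,u)$ solves $F_0^{-1}(a)+F_0^{-1}(a+1-u)=-2\nu_i$. The left side is strictly increasing and changes sign under $a\mapsto u-a$. So $\nu_j+\nu_l\ge0$ gives $\alpha_j(1,u)+\alpha_l(1,u)\le u$, and (a) follows from (17) and (18).

For (b), write $\alpha_i=\alpha_i(1,u)$ and $e_i=\psi(\alpha_i)$, where $\psi(a)=I(a)/(I(a)+I(u-a))$. The function $\psi$ is nondecreasing, and $\psi(u-a)=1-\psi(a)$. On $(0,u/2]$, concavity makes $I(a)/a$ nonincreasing and $I(a)+I(u-a)$ nondecreasing. So $\psi(a)/a$ is nonincreasing there. On this interval, $\psi$ is therefore subadditive and $\psi(a)\ge a/u$.

Suppose that $\sum_i\alpha_i>u$. If all $\alpha_i\le u/2$, then $\sum_i\psi(\alpha_i)\ge1$. If, say, $\alpha_1>u/2$, lower $\alpha_2$ and $\alpha_3$ until their sum is $u-\alpha_1$. Monotonicity and subadditivity give $\psi(\alpha_2)+\psi(\alpha_3)\ge\psi(u-\alpha_1)=1-\psi(\alpha_1)$. This proves (b).

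*Case 3.* Here $e_i(u)=(1-\nu_i(1-u))/2$, which gives (a). Since $\sum_i\nu_i\ge0$, the function $\Delta$ is convex with $\Delta(0)=0$, which gives (b).

Direct integration shows that $I_i(a)^2$ is proportional to $1+\lambda_i(2a-1)$, where $\lambda_i=2\nu_i/(1+\nu_i^2)$. After squaring, (17) becomes
$$\lambda_j+\lambda_l\ge2\lambda_j\lambda_l\,(u-a-a').$$
We have $\lambda_j+\lambda_l\ge0$, $|\lambda_i|\le1$ and $0\le u-a-a'\le1$. The inequality is clear if $\lambda_j\lambda_l\le0$. Otherwise both are positive, and $\lambda_j+\lambda_l\ge2\lambda_j\lambda_l$. ∎

### Proof of Corollary 2

We keep the notation of the previous proof. If $s(0)\le1$, then $x_*=0$ and $\bar u=s(0)$. Also $\Delta(1-)=s(0)-1\le0$, so $u_*=1$ by (b).

If $s(0)>1$, order the coordinates so that $c_1\ge\dots\ge c_d$. Since $s(c_2)+2c_2=c_1+c_2\le1$, we have $0<x_*\le c_2$. For $x\le x_*$ we then have $c_i-x\le1-2x$, so (16) gives $\Delta(1-2x)=s(x)+2x-1$. Hence $u_*=1-2x_*=s(x_*)$.

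Consider the optimal coupling generated by the profile $\boldsymbol b(u_t)$. On $\{T>0\}$, the level $u_T$ has Lebesgue law on $(0,\bar u)$, and $R_i=b_i^{S_i}(u_T)$. In both cases, the levels in $\mathcal U$ are $u=s(x)$ with $x>x_*$, apart from an endpoint. At such a level exactly one $Z_i$ is negative. Each $i$ with $c_i>x$ carries mass $\mathrm dx$, with $Z_i=-x$ and
$$Z_j=1-c_j-(u-\beta_j(u))=1-s(x)-\min\{c_j,x\}\qquad(j\ne i).$$
This gives the first term. At levels above $u_*$ we have $\tau=g$, which gives the second. Finally, the smallest positive values of $Z_i$ of mass $q$ are uniform on $(0,q)$, so $N_\sigma(q)=\Lambda_dq^{d+1}$. ∎
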